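\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\EE}{\mathbb E}
\newcommand{\fu}{\mathfrak u}
\DeclareMathOperator{\sech}{sech}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}

\title{The Depth Limit of Higher-order\\ Quasi-Monte Carlo Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how deep a $\tanh$ network may be, and how large its hidden weights, before Quasi-Monte Carlo training loses its dimension-independent higher order. We study the generalization gap of the squared loss for a holomorphic target. It is taken in the worst case over networks of depth at most $L$ with input weights bounded by $\beta_j\asymp j^{-\eta}$, $\eta>1$, hidden absolute row sums at most $\kappa$, and a normalized output layer. The parameter $\kappa$ ranges over a bounded interval.

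With $\Lambda^2=\sum_{\ell=0}^{L-2}\kappa^{2\ell}$, a transition occurs at $\log N\asymp\Lambda^{1/(\eta-1)}$, where $N$ is the number of training points. Above it, interlaced polynomial lattices give any order below $\eta$. Below it, no choice of points and quadrature weights improves on the order $1/2$ by a fixed amount, even for networks of width one. For $\kappa>1$, the best constant in a bound of any order in $(1/2,\eta)$ is therefore doubly exponential in the depth.

For unrestricted depth, an order above $1/2$ is possible exactly when $\kappa<1$. At $\kappa=1$ random points are optimal up to logarithmic factors, and for $\kappa>1$ the gap stalls at a level of order $\sqrt{\kappa-1}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $g\colon Y=[0,1]^d\to\RR$ be a data-to-observable map, for instance a functional of the solution of a parametric PDE. Each value of $g$ costs a PDE solve. One therefore fits a deep neural network (DNN) $\phi$ to $N$ values of $g$ and uses $\phi$ as a surrogate. The training loss is a quadrature of $\int_Y(g-\phi)^2$, and the quadrature error is the \emph{generalization gap}. Since $\phi$ is selected after the training points, the gap has to be controlled over a whole class of networks.

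Random points give the order $N^{-1/2}$, and low-discrepancy sequences do better in moderate dimension \cite{MR}. Longo, Mishra, Rusch and Schwab \cite{LMRS} proved that higher-order Quasi-Monte Carlo (QMC) points give orders two and higher, independently of $d$. They assume that $g$ is holomorphic, that the weights attached to the input $y_j$ are bounded by a rapidly decaying sequence $\beta_j$, and that the hidden weight matrices satisfy
\begin{equation}\label{eq:row}
\max_i\sum_j|W^{(\ell)}_{ij}|\le\kappa .
\end{equation}
Their value of $\kappa$ is $R/R'$, where the activation maps the strip $|\Im z|<R$ into the strip $|\Im z|<R'$. For $\tanh$ they take $\kappa=\pi/4$; narrower strips, with $R'=\tan R$, give any fixed $\kappa<1$. The resulting holomorphy bound does not depend on the depth \cite[Proposition 3.8 and Remark 3.9]{LMRS}.

It is not clear from their proof whether the restriction on $\kappa$ is needed. A $\tanh$ network of finite depth is analytic for every $\kappa$, so a larger $\kappa$ can only affect constants. Better training points might also compensate for a narrow domain of holomorphy. We show that they cannot, and we find the size of the loss.

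Let $\beta_j\asymp j^{-\eta}$ with $\eta>1$, let $g$ be holomorphic as in \cite{LMRS}, and let $\kappa$ lie in a bounded interval. Denote by $\cG_N(\kappa,L)$ the smallest gap that $N$ weighted points can guarantee in every dimension, for all $\tanh$ networks of depth at most $L$ that obey the weight bounds and have a normalized output layer (see Section~\ref{sec:setting}). Put $\Lambda^2=\sum_{\ell=0}^{L-2}\kappa^{2\ell}$. Our \emph{contributions} are as follows.
\begin{itemize}
\item For arbitrary training points we construct an admissible network that vanishes at all of them and has a large integral (Theorem~\ref{thm:lower}). This bounds the gap from below for every target and every quadrature rule, including rules with negative weights.

\item We locate the onset of higher-order convergence (Corollary~\ref{cor:cutoff}). For small $\delta>0$,
\[
\cG_N\ge cN^{-1/2-\delta}\ \text{ if }\log N\le c\Lambda^{1/(\eta-1)},\qquad
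\cG_N\le N^{-\eta+\delta}\ \text{ if }\log N\ge C\Lambda^{1/(\eta-1)} .
\]
For $1/2<r<\eta$, the best constant in $\cG_N\le \mathrm{const}\cdot N^{-r}$ is $\exp(\Theta(\Lambda^{1/(\eta-1)}))$ as $\Lambda\to\infty$. The lower bounds here need only networks of width one.

\item For unrestricted depth, the threshold in \eqref{eq:row} is exactly $\kappa=1$ (Corollary~\ref{cor:three}):
\[
\cG_N(\kappa,\infty)=
\begin{cases}
O(N^{-r})\ \text{ for every } r<\eta,&\kappa<1,\\
N^{-1/2}\ \text{ up to powers of }\log N,&\kappa=1,\\
\Theta(\sqrt{\kappa-1})\ \text{ in the limit } N\to\infty,&\kappa>1.
\end{cases}
\]
The first line is essentially the result of \cite{LMRS}. At $\kappa=1$, no faster decay of a positive sequence $\beta_j$ restores a higher order, and second order already fails for $d=2$ (Proposition~\ref{prop:fixed}).
\end{itemize}

Subsequent work on QMC training has concentrated on upper bounds. Keller, Kuo, Nuyens and Sloan \cite{KKNS} bound the mixed derivatives of DNNs explicitly and use these bounds for training on lattices. Dick, Feischl and Zehetgruber \cite{DFZ} give a version for Euclidean operator norms, in which each further derivative costs a factor of order $\sum_\ell\kappa^\ell$, and improve it for wide random networks. Under \eqref{eq:row} the correct scale turns out to be $\Lambda$, which at $\kappa=1$ grows only like $\sqrt L$.

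The closest lower bounds known to us are those of Grohs and Tr\"odler \cite{GT}, who extend work on ReLU networks \cite{BGV} to $\tanh$. They study recovery from samples when the gain per layer exceeds one, and they assume finite precision, so that the tails of a bump function are rounded to zero. Our networks vanish exactly, respect the decay of the input weights, and exist for $\kappa\le1$ as well. The use of iterated $\tanh$ maps to amplify a small signal, our last step for $\kappa>1$, appears in \cite{GT}. We also use Vyb\'iral's variant of the Schur product theorem \cite{Vyb,HKNV} and a ridge function representation in the manner of \cite{Mur,Can}. Oscillatory functions are a familiar source of lower bounds for shallow networks; see \cite{SX} and its references.

Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:analysis} proves the two-sided estimate. Its consequences are drawn in Section~\ref{sec:cons}, and Section~\ref{sec:disc} discusses their scope.

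\section{Deep Learning on general training designs}\label{sec:setting}

\subsection{Quadrature rules}

Write $I(F)=\int_YF(y)\dd y$. An \emph{$N$-point design} is a rule $Q(F)=\sum_{i=1}^Na_iF(x_i)$ with arbitrary $x_i\in Y$ and $a_i\in\RR$. This includes the interlaced (IPL) and extrapolated polynomial lattice rules of \cite{LMRS}, as well as sparse grids and random samples.

We use one result on IPL rules. It combines Theorem 3.5 of \cite{DKLNS} with the component-by-component bound in Section 3 of that paper; see also \cite[Section 5]{KN}. We have replaced the Sobolev norm used there by a larger quantity.

\begin{thm}[\cite{DKLNS}]\label{thm:ipl}
Let $\alpha\ge2$ be an integer and $1/\alpha<\lambda\le1$. There is $\rho=\rho(\alpha,\lambda)\ge1$ with the following property. For every $d$, all positive weights $(\gamma_\fu)_{\emptyset\ne\fu\subseteq\{1,\dots,d\}}$ and every power of two $N\ge2$, some $N$-point IPL rule $Q$ of order $\alpha$ satisfies, for all smooth $F$,
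\[
|I(F)-Q(F)|\le\Big(\frac2{N-1}\sum_{\fu\neq\emptyset}\gamma_\fu^\lambda\rho^{|\fu|}\Big)^{1/\lambda}
\max_{\fu\ne\emptyset}\frac{2^{|\fu|}}{\gamma_\fu}\sum_{\nu\in\{1,\dots,\alpha\}^\fu}\|\partial^\nu F\|_{L^\infty(Y)} .
\]
\end{thm}

\subsection{Deep neural networks}

Fix a positive, nonincreasing sequence $\beta=(\beta_j)$ with $B=\sum_j\beta_j<\infty$. Fix also $\bar\kappa>1$, and let $0<\kappa\le\bar\kappa$. A network of depth $L\ge2$ is a function
\[
\phi(y)=W^{(L)}h^{(L-1)}+b^{(L)}\in\RR,\qquad h^{(\ell)}=\tanh\big(W^{(\ell)}h^{(\ell-1)}+b^{(\ell)}\big),\qquad h^{(0)}=y,
\]
with real parameters and finite widths. We call it \emph{admissible} if
\[
|W^{(1)}_{ij}|\le\beta_j,\qquad \eqref{eq:row}\text{ holds for }2\le\ell\le L-1,\qquad \sum_j|W_j^{(L)}|\le1,\qquad|b^{(L)}|\le1 .
\]
The hidden biases are unrestricted. Some normalization of the output layer is necessary, since otherwise any quadrature error could be scaled up at will.

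For $2\le L\le\infty$, let $\cN(\kappa,L)$ be the set of admissible networks of finite depth at most $L$. Let $\cN^1(\kappa,L)$ be the subset in which every hidden layer has one neuron. We put
\[
\Lambda_n=\Big(\sum_{k=0}^{n-1}\kappa^{2k}\Big)^{1/2},\qquad \Lambda_0=0,\qquad\Lambda=\Lambda_{L-1}\in[1,\infty],
\]
and, for $t>0$,
\[
\Gamma(t)=\begin{cases}t,&\kappa\le1,\\ t+\min\{\kappa^Lt,\sqrt{\kappa-1}\},&\kappa>1.\end{cases}
\]

\subsection{Loss functions}

For a square-integrable target $g\colon Y\to\RR$ and a class $\mathcal F$ of networks, the gap of a design $Q$ is
\[
\Delta(Q,\mathcal F)=\sup_{\phi\in\mathcal F}\big|I\big((g-\phi)^2\big)-Q\big((g-\phi)^2\big)\big| .
\]
The gap between the unsquared errors is treated in Section~\ref{sec:variants}. The following hypotheses are used only where stated.
\begin{itemize}
\item[(D)] $c_1j^{-\eta}\le\beta_j\le c_2j^{-\eta}$ for all $j$, with $\eta>1$ and $c_1,c_2>0$.
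\item[(H)] In each dimension $d$, the target extends holomorphically to $\{z\in\CC^d:\sum_j\beta_j\operatorname{dist}(z_j,[0,1])<\varepsilon\}$ and is bounded there by $C_\varepsilon$. The numbers $\varepsilon$ and $C_\varepsilon$ do not depend on $d$.
\end{itemize}
Truncations of the $(\beta,p,2\varepsilon)$-holomorphic maps of \cite{LMRS} satisfy (H). The best dimension-independent gap is
\[
\cG_N=\cG_N(\kappa,L)=\sup_{d\ge1}\ \inf_Q\ \Delta\big(Q,\cN(\kappa,L)\big),
\]
where $Q$ ranges over $N$-point designs and may depend on the target. We define $\cG_N^1\le\cG_N$ in the same way from $\cN^1(\kappa,L)$.

Positive constants $c,C$ may change from line to line. They may depend on $\beta$, $\bar\kappa$, the stated bounds on $g$, and the exponents $r,\delta$ below. They never depend on $d$, $N$, $L$, $\kappa$ or the widths.

\section{Analysis of the generalization gap}\label{sec:analysis}

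We first show that admissible networks are holomorphic on a tube of radius $1/(2\Lambda)$. We then show that a network of width one contains frequencies beyond $T$ with amplitude roughly $e^{-CT/\Lambda}$. Superpositions of such networks give the lower bound, and the tube gives the higher-order upper bound.

\subsection{Quantified holomorphy of deep tanh networks}

\begin{proposition}\label{prop:holo}
An admissible network with $n$ hidden layers is holomorphic near every $z\in\CC^d$ with $\sum_j\beta_j|\Im z_j|\le1/(2\Lambda_n)$, and $|\phi(z)|\le2$ at these points.
\end{proposition}

\begin{proof}
For $z=x+\ii v$ with $|v|\le\pi/4$,
\begin{equation}\label{eq:tanh}
|\Im\tanh z|=\frac{|\sin2v|}{\cosh2x+\cos2v}\le\tan|v|,\qquad
|\tanh z|^2=\frac{\cosh2x-\cos2v}{\cosh2x+\cos2v}\le1 .
\end{equation}
Put $v_1=1/(2\Lambda_n)$ and $v_{k+1}=\kappa\tan v_k$. We claim that
\[
\kappa^{2(k-1)}v_k^{-2}\ge4\Lambda_n^2-\Lambda_{k-1}^2\qquad(1\le k\le n).
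\]
This is an equality for $k=1$. If it holds for $k$, then $v_k^2\le\kappa^{2(k-1)}/(3\Lambda_n^2)\le1/3$, and $\cot^2v_k\ge v_k^{-2}-1$ gives it for $k+1$. Summing the bounds on $v_k^2$ yields
\begin{equation}\label{eq:vk}
\sum_{k=1}^nv_k^2\le\frac13 .
\end{equation}
In particular $v_k<\pi/4$. The parameters are real, so \eqref{eq:row} and \eqref{eq:tanh} show inductively that the arguments of $\tanh$ in layer $k$ have imaginary parts of modulus at most $v_k$. Both assertions follow.
\end{proof}

\subsection{The spectrum of a network of width one}

Define $\psi_1=\tanh$ and $\psi_{n+1}=\tanh(\kappa\psi_n)$. These functions are odd, increasing, and concave on $[0,\infty)$. The normalized functions $\Psi_n=\kappa^{1-n}\psi_n$ satisfy
\begin{equation}\label{eq:rec}
\Psi_{n+1}=\kappa^{-n}\tanh(\kappa^n\Psi_n),\qquad\Psi_0(s):=s .
\end{equation}
For $n\ge1$ let $\mu_n(\omega)=\int_\RR\Psi_n'(s)e^{-\ii\omega s}\dd s$. This function is real and even.

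\begin{lemma}\label{lem:chain}
For $n\ge1$, $s\neq0$ and $\omega\in\RR$,
\begin{gather}
s^{-2}+\tfrac23\Lambda_n^2\le\Psi_n(s)^{-2}\le s^{-2}+\Lambda_n^2,\label{eq:size}\\
0<\Psi_n'(s)\le\min\big\{\sech^2s,\ (1+\tfrac23\Lambda_n^2s^2)^{-3/2}\big\},\label{eq:slope}\\
|\mu_n(\omega)|\le3e^{-|\omega|/(2\Lambda_n)},\qquad|\mu_n'(\omega)|\le2,\qquad|\mu_n''(\omega)|\le2.\label{eq:mu}
\end{gather}
\end{lemma}

\begin{proof}
From $\sinh^{-2}s=\sum_{k\in\mathbb Z}(s-\ii k\pi)^{-2}$ we get $\sinh^{-2}s\ge s^{-2}-\frac13$. Also $\sinh^{-2}s\le s^{-2}$. Hence $\frac23\le\coth^2s-s^{-2}\le1$, and \eqref{eq:size} follows from \eqref{eq:rec} by induction.

The chain rule gives $\Psi_n'=\prod_{k=0}^{n-1}\sech^2(\kappa^k\Psi_k)$, which is at most $\sech^2s$. Comparing Taylor coefficients in $4\sinh^3u=\sinh3u-3\sinh u$ gives Lazarevi\'c's inequality $\cosh u\le(\sinh u/u)^3$, that is, $\sech^2u\le(\tanh u/u)^3$. The $k$th factor is therefore at most $(\Psi_{k+1}/\Psi_k)^3$. Thus $\Psi_n'(s)\le(\Psi_n(s)/s)^3$, and \eqref{eq:size} completes \eqref{eq:slope}.

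Now let $|v|\le1/(2\Lambda_n)$. The proof of Proposition~\ref{prop:holo} applies to $\psi_n(x+\ii v)$. Using $|\cosh z|\ge\cosh(\Re z)|\cos(\Im z)|$ and \eqref{eq:vk}, we obtain
\[
|\Psi_n'(x+\ii v)|\le\sech^2x\prod_{k=1}^n\cos^{-2}v_k\le\tfrac32\sech^2x .
\]
Shifting the contour gives the first bound in \eqref{eq:mu}. The others follow from $\int|s|\sech^2s\dd s=2\log2$ and $\int s^2\sech^2s\dd s=\pi^2/6$.
\end{proof}

The next lemma shows that $\Lambda_n$ is the true scale of decay in \eqref{eq:mu}.

\begin{lemma}\label{lem:freq}
For $n\ge1$ and $T\ge2$ there is $\omega_0\geq T$ such that $\mu_*=|\mu_n(\omega_0)|$ satisfies
\[
\mu_*\ge c\,\Lambda_n^{-2}T^{-9}e^{-60T/\Lambda_n},\qquad\omega_0\le6\Lambda_n/\mu_* .
\]
\end{lemma}

\begin{proof}
By the partial fraction expansion of $\tan s$, its coefficient of $s^{2l+1}$ is at least $2(2/\pi)^{2l+2}\ge\frac123^{-l}$. For $l\ge1$, the same coefficient of $s(1-s^2/3)^{-1/2}$ is $\binom{2l}{l}12^{-l}\le\frac123^{-l}$. Both linear coefficients equal one. So $\tan s$ dominates $s(1-s^2/3)^{-1/2}$ coefficientwise.

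Such domination is preserved under composition of series with nonnegative coefficients and no constant term. The functions $-\ii\Psi_n(\ii s)$ obey \eqref{eq:rec} with $\tan$ in place of $\tanh$. With $s(1-s^2/3)^{-1/2}$ in place of $\tanh$, the recursion has the solution $s(1-\Lambda_n^2s^2/3)^{-1/2}$, whose derivative is $(1-\Lambda_n^2s^2/3)^{-3/2}$. Hence, for even $k\ge2$,
\[
|\Psi_n^{(k+1)}(0)|\ge k!\,(\Lambda_n/\sqrt3)^k\ge(k\Lambda_n/5)^k=:A .
\]

Take the smallest even $k\ge10T/\Lambda_n+\log_2T$. Then $A\ge(2T)^k\ge T^{k+1}$. Fourier inversion gives $A\le\pi^{-1}\int_0^\infty\omega^k|\mu_n(\omega)|\dd\omega$, and the interval $[0,T]$ contributes at most $3T^{k+1}/(\pi(k+1))\le A/2$.

Let $\omega_0$ maximize $|\mu_n|$ on $[T,\infty)$. On this half-line, \eqref{eq:mu} gives $|\mu_n(\omega)|\le\sqrt{3\mu_*}\,e^{-\omega/(4\Lambda_n)}$. Therefore
\[
\frac{\pi A}2\le\sqrt{3\mu_*}\;k!\,(4\Lambda_n)^{k+1}\le4\Lambda_n\sqrt{3\mu_*}\;20^kA .
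\]
Thus $\mu_*\ge c\Lambda_n^{-2}400^{-k}$, which implies the first bound. The second follows from $\mu_*\le3e^{-\omega_0/(2\Lambda_n)}\le6\Lambda_n/\omega_0$.
\end{proof}

\subsection{Networks that vanish on the training set}

Fix points $x_1,\dots,x_N\in Y$, and choose integers $J,m$ and a number $T$ with
\begin{equation}\label{eq:JmT}
1\le J\le d,\qquad m^J\ge80N,\qquad T=\max\{2,\,2\pi m/\beta_J\}.
\end{equation}
The construction uses only the first $J$ coordinates. The following lemma is the Schur product argument of \cite{Vyb,HKNV} in the form that we need.

\begin{lemma}\label{lem:trig}
There is a real trigonometric polynomial $q(y)=\sum_\nu q_\nu e^{2\pi\ii\nu\cdot y}$, with $\nu\in\{1-m,\dots,m-1\}^J$, such that
\[
q(x_i)=1\quad(1\le i\le N),\qquad\sum_\nu|q_\nu|\le\sqrt N,\qquad I(q^2)\le\tfrac1{80}.
\]
\end{lemma}

\begin{proof}
Let $M=m^J$, and consider the unit vectors $e(y)=M^{-1/2}(e^{2\pi\ii\nu\cdot y})_{\nu\in\{0,\dots,m-1\}^J}$. Then
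\[
K(x,y):=|\langle e(x),e(y)\rangle|^2=\sum_{\nu\in\{1-m,\dots,m-1\}^J}\lambda_\nu e^{2\pi\ii\nu\cdot(x-y)},
\]
where $0<\lambda_\nu\le1/M$ and $\sum\lambda_\nu=1$. This is the reproducing kernel of the real trigonometric polynomials with these frequencies, under the norm $\|q\|_K^2=\sum|q_\nu|^2/\lambda_\nu$.

Let $q=\sum_ic_iK(\cdot,x_i)$ be the orthogonal projection of the constant $1$ onto the span of the $K(\cdot,x_i)$. Then $q(x_i)=1$, and $s:=\|q\|_K^2=\langle q,1\rangle_K=\sum_ic_i$. The Hermitian matrix $\sum_ic_ie(x_i)e(x_i)^*$ has rank at most $N$, trace $s$, and squared Frobenius norm $\sum_{i,l}c_ic_lK(x_i,x_l)=s$. Hence $s^2\le Ns$, so $s\le N$. Finally, $\sum|q_\nu|\le\sqrt s$ by the Cauchy--Schwarz inequality, and $I(q^2)\le s/M$.
\end{proof}

Let $\cR_n$ be the set of finite sums
\[
u(y)=\sum_lc_l\Psi_n(w_l\cdot y-b_l),\qquad\sum_l|c_l|\le1,\quad|w_{l,j}|\le\beta_j,\quad c_l,b_l\in\RR .
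\]
We now transfer $1-q$ into $\cR_n$ without moving its zeros at the training points.

\begin{proposition}\label{prop:ridge}
Suppose that $\omega_0\ge T$, $\mu_*>0$ and $0<h\le1$ satisfy
\[
|\mu_n(\omega_0)|\ge\mu_*,\qquad\max\{\|\mu_n'\|_\infty,\|\mu_n''\|_\infty\}\le\frac{\mu_*}{2h}.
\]
Put $\tau=c_0h^2\mu_*/(J^2\omega_0\sqrt N)$, where $c_0>0$ is sufficiently small and depends only on $B$. Then some $u\in\cR_n$ vanishes at $x_1,\dots,x_N$ and satisfies
\[
I(S\circ u)\ge S(\tau)/16
\]
for every odd, increasing function $S$ that is concave on $[0,\infty)$.
\end{proposition}

\begin{proof}
\emph{Step 1: smoothing the spectrum.} Fix a smooth, even probability density $p_0$ supported in $[-1,1]$, and set
\[
p(\zeta)=\prod_{j=1}^JJp_0(J\zeta_j),\qquad\chi(y)=\int_{\RR^J}p(\zeta)e^{\ii\zeta\cdot y}\dd\zeta .
\]
For $y\in Y$ we have $|\zeta\cdot y|\le1$ on the support of $p$, so $\frac12\le\chi(y)\le1$. With $q$ from Lemma~\ref{lem:trig}, the function $F=\chi\,(1-q)$ vanishes at every $x_i$. Moreover,
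\[
F(y)=\int_{\RR^J}P(\zeta)e^{\ii\zeta\cdot y}\dd\zeta,\qquad P=p-\sum_\nu q_\nu\,p(\cdot-2\pi\nu).
\]
The function $P$ is supported where all $|\zeta_j|\le2\pi m\le T\beta_J$. Each of its partial derivatives of order $k\le2$ has $L^1$ norm at most $CJ^k\sqrt N$.

\emph{Step 2: a ridge representation.} On $[\omega_0,\omega_0+h]$ we have $|\mu_n|\ge\mu_*/2$, and the $k$th derivative of $1/\mu_n$ is bounded by $6h^{-k}/\mu_*$ for $k\le2$. Let $\varphi$ be a smooth probability density supported in this interval, with $\|\varphi^{(k)}\|_{L^1}\le Ch^{-k}$ for $k\le2$. Define
\[
a(w,b)=\int\frac{\varphi(\omega)}{\mu_n(\omega)}\,\omega^JP(\omega w)\,e^{\ii\omega b}\dd\omega,\qquad w\in\RR^J,\ b\in\RR .
\]
This function decays rapidly in $b$, and it vanishes unless $|w_j|\le\beta_J\le\beta_j$ for all $j\le J$. We use the identity $\int\Psi_n'(s-b)e^{\ii\omega b}\dd b=\mu_n(\omega)e^{\ii\omega s}$, substitute $\zeta=\omega w$, and then integrate by parts in $b$. This gives
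\begin{equation}\label{eq:ridge}
F(y)=\iint\Psi_n'(w\cdot y-b)\,a(w,b)\dd b\dd w=\iint\Psi_n(w\cdot y-b)\,\partial_ba(w,b)\dd b\dd w .
\end{equation}

Put $\theta(\omega)=\omega\varphi(\omega)/\mu_n(\omega)$ and $G_w(\omega)=\theta(\omega)\,\omega^JP(\omega w)$. Then
\[
(1+b^2)|\partial_ba(w,b)|\le\|G_w\|_{L^1}+\|G_w''\|_{L^1}.
\]
For $k\le2$ and $\omega\ge T$, Step 1 and the inequality $J\beta_J\le B$ give
\[
\int\big|\partial_\omega^k\big(\omega^JP(\omega w)\big)\big|\dd w\le C(J+J^2\beta_J)^k\sqrt N\le CJ^2\sqrt N .
\]
Also $\|\theta^{(k)}\|_{L^1}\le C\omega_0/(h^2\mu_*)$ for $k\le2$. By the Leibniz rule,
\[
\iint|\partial_ba|\dd b\dd w\le\frac{CJ^2\omega_0\sqrt N}{h^2\mu_*}\le\frac1\tau ,
\]
provided that $c_0$ is small. Take real parts in \eqref{eq:ridge} and approximate the integral by finite sums. Since $\Psi_n$ is bounded and Lipschitz, $\tau F$ is a uniform limit on $Y$ of functions $u_l\in\cR_n$.

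\emph{Step 3: exact zeros.} The set $\{(u(x_i))_{i\le N}:u\in\cR_n\}$ is symmetric and convex, so it contains a neighbourhood of $0$ in its linear span. The vectors $(u_l(x_i))_i$ lie in this span and tend to $0$. Hence there are $\delta_l\ge0$ with $\delta_l\to0$, and $\tilde u_l\in\cR_n$, such that $u_l(x_i)=\delta_l\tilde u_l(x_i)$ for all $i$. The functions $(u_l-\delta_l\tilde u_l)/(1+\delta_l)$ belong to $\cR_n$, vanish at every $x_i$, and converge uniformly to $\tau F$. Let $u$ be one of them with $|u-\tau F|\le\tau/8$ on $Y$.

\emph{Step 4: the integral.} Where $q\le\frac12$, we have $u\ge\tau/8$, so $S(u)\ge S(\tau)/8$ by concavity. Where $q>\frac12$, we have $F\ge\min\{0,1-q\}$ and hence $u\ge-2q\tau$, so $S(u)\ge-2qS(\tau)\ge-4q^2S(\tau)$. In both cases
\[
S(u)\ge\big(\tfrac18-5q^2\big)S(\tau).
\]
Integrate this inequality and use $I(q^2)\le1/80$.
\end{proof}

\begin{thm}\label{thm:lower}
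Let $0<\kappa\le\bar\kappa$ and $2\le L\le\infty$, let $J,m,T$ satisfy \eqref{eq:JmT}, and put
\[
t=T^{-47}e^{-340\,T/\Lambda}N^{-1/2}.
\]
For any $x_1,\dots,x_N\in Y$ there is $\phi\in\cN(\kappa,L)$ with zero output bias such that
\[
\phi(x_1)=\dots=\phi(x_N)=0,\qquad I(\phi)\ge c\,\Gamma(t).
\]
For every square-integrable target and every $N$-point design $Q$,
\[
\Delta\big(Q,\cN(\kappa,L)\big)\ge c\,\Gamma(t),\qquad\Delta\big(Q,\cN^1(\kappa,L)\big)\ge c\,t .
\]
The constant $c$ depends only on $B$ and $\bar\kappa$.
\end{thm}

\begin{proof}
\emph{The first layers.} Let $n$ be the largest integer with
\[
1\le n\le L-1,\qquad\kappa^{2(n-1)}\ge\tfrac12,\qquad\Lambda_{n-1}\le T .
\]
It exists because $n=1$ qualifies and the conditions force $(n-1)/2\le T^2$. We have $\Lambda_n^2=1+\kappa^2\Lambda_{n-1}^2\le CT^2$. By maximality, $n=L-1$, or $\Lambda_n>T$, or $\kappa^{2n}<\frac12$. In the last case $\Lambda_n^2=(1-\kappa^{2n})/(1-\kappa^2)\ge\Lambda^2/2$. In every case $T/\Lambda_n\le1+\sqrt2\,T/\Lambda$.

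Lemma~\ref{lem:freq} thus provides $\omega_0$ and $\mu_*$ with
\[
\mu_*\ge cT^{-11}e^{-85T/\Lambda},\qquad T\le\omega_0\le CT/\mu_* .
\]
By \eqref{eq:mu}, Proposition~\ref{prop:ridge} applies with $h=\mu_*/4$. Since $J\le B/\beta_J\le BT$, it gives $u\in\cR_n$ with
\[
\tau\ge c\mu_*^4T^{-3}N^{-1/2}\ge ct .
\]
The function $\phi_0=\kappa^{n-1}u=\sum_lc_l\psi_n(w_l\cdot y-b_l)$ is an admissible network of depth $n+1$, whose hidden matrices are $\kappa$ times the identity. It vanishes at the $x_i$. Taking $S$ to be the identity, we get
\begin{equation}\label{eq:phi0}
I(\phi_0)\ge\kappa^{n-1}\tau/16\ge ct .
\end{equation}
This proves the first assertion if $\kappa\le1$. It also does so if $n=L-1$, since then $\kappa^{n-1}\ge\kappa^L/\bar\kappa^2$.

\emph{The remaining layers.} Suppose that $\kappa>1$ and $n<L-1$. For an integer $1\le k\le L-1-n$, the function $\phi_1=\psi_k(\kappa\phi_0)$ is an admissible network of depth $n+k+1$ that vanishes at the $x_i$. Take $S(s)=\psi_k(\kappa^ns)$ and use \eqref{eq:size} to get
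\[
I(\phi_1)\ge\frac1{16\sqrt2}\min\Big\{\kappa^{n+k-1}\tau,\ \frac{\kappa^{k-1}}{\Lambda_k}\Big\},\qquad
\frac{\kappa^{2(k-1)}}{\Lambda_k^2}\ge1-\kappa^{-2}\ge\frac{\kappa-1}{\bar\kappa}.
\]
Choose $k=L-1-n$, or $k$ sufficiently large if $L=\infty$. Then $I(\phi_1)\ge c\min\{\kappa^Lt,\sqrt{\kappa-1}\}$, and one of $\phi_0,\phi_1$ is the required network.

\emph{The gap.} Let $\mathcal F$ be either class, and let $\phi\in\mathcal F$ have zero output bias. The four networks $\pm\phi\pm1$ belong to $\mathcal F$, and
\begin{equation}\label{eq:polar}
\sum_{s,s'\in\{-1,1\}}ss'\,(g-s\phi-s')^2=8\phi .
\end{equation}
Hence $\Delta(Q,\mathcal F)\ge2|I(\phi)-Q(\phi)|$. Carry out the construction for the points of $Q$, so that $Q(\phi)=0$. This gives the bound for $\cN(\kappa,L)$. Finally, $\phi_0$ is a combination of networks of width one with $\sum|c_l|\le1$. At least one of them has quadrature error of modulus at least $I(\phi_0)-Q(\phi_0)=I(\phi_0)$, and \eqref{eq:phi0} gives the bound for $\cN^1(\kappa,L)$.
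\end{proof}

\subsection{Upper bounds for polynomial lattices and random points}

The first upper bound follows the route of \cite{LMRS}, from holomorphy to Cauchy estimates to weights for an IPL rule. What is needed in addition is the dependence of the constant on $\Lambda$.

\begin{proposition}\label{prop:ipl}
Assume \textup{(D)}, \textup{(H)} and $\Lambda<\infty$, and let $0<r<\eta$. For every $d$ and $N\ge2$ there is an IPL rule $Q$ with at most $N$ points such that
\[
\Delta\big(Q,\cN(\kappa,L)\big)\le\exp\big(C\Lambda^{1/(\eta-1)}\big)N^{-r}.
\]
\end{proposition}

\begin{proof}
Since $\Lambda\ge1$, the exponential absorbs constant factors. We may thus assume that $N$ is a power of two and that $r\ge1$. Put $\lambda=1/r$, $\alpha=\lfloor r\rfloor+1$ and $\varrho=\frac12\min\{\varepsilon,1/(2\Lambda)\}$.

Let $F=(g-\phi)^2$ with $\phi\in\cN(\kappa,L)$. By (H) and Proposition~\ref{prop:holo}, $F$ is holomorphic and bounded by $(C_\varepsilon+2)^2$ where $\sum_j\beta_j\operatorname{dist}(z_j,[0,1])<2\varrho$. Cauchy's estimate, with radii $\varrho\nu_j/(|\nu|\beta_j)$ in the variables with $\nu_j>0$, gives
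\[
\|\partial^\nu F\|_{L^\infty(Y)}\le(C_\varepsilon+2)^2D_\nu,\qquad D_\nu=(|\nu|/\varrho)^{|\nu|}\prod_j\beta_j^{\nu_j}.
\]
Apply Theorem~\ref{thm:ipl} with $\gamma_\fu=2^{|\fu|}\sum_{\nu\in\{1,\dots,\alpha\}^\fu}D_\nu$. As $\lambda\le1$, the gap is at most $C(\Sigma/N)^r$, where
\[
\Sigma=\sum_{k\ge1}(C\Lambda k)^{\lambda k}E_k,\qquad E_k=\sum_{\nu\in\{0,\dots,\alpha\}^d,\ |\nu|=k}\ \prod_j\beta_j^{\lambda\nu_j}.
\]
Because $\lambda\eta>1$, for every $x>0$ we have
\[
x^kE_k\le\prod_j(1+x\beta_j^\lambda)^\alpha\le\exp\Big(\alpha\int_0^\infty\log(1+c_2^\lambda xs^{-\lambda\eta})\dd s\Big)=\exp\big(Cx^{1/(\lambda\eta)}\big).
\]
The choice $x=k^{\lambda\eta}$ gives $E_k\le C^kk^{-\lambda\eta k}$. Hence, for some $R\le C\Lambda^{1/(\eta-1)}$,
\[
\Sigma\le\sum_{k\ge1}2^{-k}(R/k)^{\lambda(\eta-1)k}\le e^{\lambda(\eta-1)R},
\]
where we used $(R/k)^k\le e^R$.
\end{proof}

The second upper bound serves only to show that Theorem~\ref{thm:lower} is sharp for deep networks. Its proof combines known tools: the layer peeling of Golowich, Rakhlin and Shamir \cite{GRS}, Sellke's idea of restarting it by concentration \cite{Sel}, and a finite cover of a family of activations, as in \cite{NN}.

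\begin{proposition}\label{prop:mc}
Let $g$ be bounded and measurable, let $N\ge3$, and let $Q$ be the average over $N$ independent uniform points. Then
\[
\EE\,\Delta\big(Q,\cN(\kappa,L)\big)\le C\,\Gamma\big((\log N)^{3/2}N^{-1/2}\big).
\]
\end{proposition}

\begin{proof}
The classes increase with $\kappa$, so we may assume $\kappa\ge1$. Write $t=(\log N)^{3/2}N^{-1/2}$ and
\[
\sigma_{k,b}(s)=\kappa^{-k}\big(\tanh(\kappa^k(s+b))-\tanh(\kappa^kb)\big).
\]
Let $V_0=\{y\mapsto w\cdot y:|w_j|\le\beta_j\}$, and let $V_{k+1}$ be the convex hull of $\{\sigma_{k,b}\circ v:v\in V_k,\ b\in\RR\}$. These sets are symmetric. An admissible network with $k$ hidden layers satisfies $\phi-\phi(0)\in\kappa^{k-1}V_k$. From $|\tanh a-\tanh a'|\le2\tanh(|a-a'|/2)$, \eqref{eq:rec} and \eqref{eq:size}, we get
\begin{equation}\label{eq:amp}
|v|\le2\Psi_k(B/2)\le\min\{B,\sqrt6/\Lambda_k\}\le C/\sqrt{k+1}\qquad(v\in V_k).
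\end{equation}

Fix the points, let $\xi_i$ be independent random signs, and put $Z_k=\sup_{v\in V_k}\sum_i\xi_iv(x_i)$. On $[-B,B]$, the function $\sigma_{k,b}$ is $1$-Lipschitz in $b$, and it is bounded by $2e^{-2(|b|-B)}$ when $|b|\ge B$. This family therefore has a uniform $N^{-2}$-net of at most $CN^3$ functions, each of which is $1$-Lipschitz and vanishes at $0$. By the contraction inequality \cite[(4.20)]{LT}, composing $V_k$ with one such function does not increase $\EE e^{\theta Z_k}$ for $\theta>0$. Hence
\[
\EE e^{\theta Z_{k+1}}\le CN^3e^{\theta/N}\,\EE e^{\theta Z_k}.
\]
The bounded differences inequality \cite{McD} and \eqref{eq:amp} give
\begin{equation}\label{eq:mgf}
\EE e^{\theta Z_k}\le\exp\big(\theta\,\EE Z_k+C\theta^2N/(k+1)\big).
\end{equation}
For $k<k'\le\min\{2k+1,N\}$, apply Jensen's inequality and these two bounds with $\theta=(k+1)\sqrt{\log N/N}$. The result is $\EE Z_{k'}\le\EE Z_k+C\sqrt{N\log N}$.

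Since $\EE Z_0\le B\sqrt N$, we obtain $\EE Z_k\le CNt$ for all $k\le N$ in $O(\log N)$ such steps. By \eqref{eq:mgf}, taking the maximum over $k\le N$ costs at most a further $C\sqrt{N\log N}$. For $k>N$, \eqref{eq:amp} gives $Z_k\le C\sqrt N$. Thus $\EE\sup_kZ_k\le CNt$.

The squared loss is Lipschitz in $\phi$ on the range $|\phi|\le2$. Symmetrization and contraction therefore give
\[
\EE\,\Delta\le CN^{-1/2}+C\,\EE\sup_{1\le k<L}\kappa^{k-1}Z_k/N .
\]
Indices with $\kappa^k\le2$ contribute at most $Ct$. The others contribute at most $C\kappa^Lt$. For those indices \eqref{eq:amp} also gives $\kappa^{k-1}Z_k/N\le\sqrt6\,\kappa^{k-1}/\Lambda_k\le4\sqrt{\kappa-1}$, which completes the proof.
\end{proof}

\subsection{Two-sided estimate on the generalization gap}

\begin{thm}\label{thm:main}
Assume \textup{(D)} and \textup{(H)}, and let $0<r<\eta$. There are $c,C>0$ such that, for all $0<\kappa\le\bar\kappa$, $2\le L\le\infty$ and $N\ge3$,
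\[
c\,\Gamma(t_N^-)\le\cG_N\le\min\Big\{C\,\Gamma(t_N^+),\ \exp\big(C\Lambda^{1/(\eta-1)}\big)N^{-r}\Big\},\qquad\cG_N^1\ge c\,t_N^-,
\]
where
\[
t_N^-=\frac{\exp\big(-C(\log N)^\eta/\Lambda\big)}{(\log N)^C\sqrt N},\qquad t_N^+=\frac{(\log N)^{3/2}}{\sqrt N}.
\]
The lower bounds hold in each dimension $d\ge\log_2(80N)$, and for every square-integrable target.
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $m=2$ and $J=\lceil\log_2(80N)\rceil$. By (D), $T\le C(\log N)^\eta$. The upper bounds are Propositions~\ref{prop:ipl} and~\ref{prop:mc}.
\end{proof}

In particular, once $\Lambda\ge(\log N)^\eta$, the optimal gap equals $\Gamma(N^{-1/2})$ up to powers of $\log N$, and random points attain it up to such factors.

\section{Consequences}\label{sec:cons}

\subsection{The onset of higher-order convergence}

\begin{corollary}\label{cor:cutoff}
Assume \textup{(D)}, \textup{(H)}, $0<\kappa\le\bar\kappa$ and $\Lambda<\infty$.
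\begin{enumerate}
\item For $0<\delta<1/2$ there are $c,C>0$ such that, for $N\ge3$,
\begin{align*}
\cG_N^1&\ge cN^{-1/2-\delta}&&\text{if }\log N\le c\Lambda^{1/(\eta-1)},\\
\cG_N&\le N^{-\eta+\delta}&&\text{if }\log N\ge C\Lambda^{1/(\eta-1)}.
\end{align*}
\item For $1/2<r<\eta$ there are $c,C>0$ such that
\[
c\exp\big(c\Lambda^{1/(\eta-1)}\big)\le\sup_{N\ge3}N^r\cG_N^1\le\sup_{N\ge3}N^r\cG_N\le\exp\big(C\Lambda^{1/(\eta-1)}\big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
If $\log N\le c\Lambda^{1/(\eta-1)}$ with $c$ small, the exponential in $t_N^-$ is at least $N^{-\delta/2}$. This gives the first bound. For the second, use Theorem~\ref{thm:main} with $r=\eta-\delta/2$.

For part 2, fix $0<\delta<\min\{\frac12,r-\frac12\}$ and apply part 1 at $N=\lfloor\exp(c\Lambda^{1/(\eta-1)})\rfloor$. If this number is below $3$, then $\Lambda$ is bounded, and it suffices that $\cG_3^1\ge c$ by Theorem~\ref{thm:main}. The upper bound is part of that theorem.
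\end{proof}

For $\kappa=1$ we have $\Lambda=\sqrt{L-1}$, and for fixed $\kappa>1$ we have $\Lambda\asymp\kappa^L$. With $N$ training points, the transition therefore occurs at depth
\[
L\asymp(\log N)^{2\eta-2}\quad(\kappa=1),\qquad L=\frac{(\eta-1)\log\log N}{\log\kappa}+O(1)\quad(\kappa>1\text{ fixed}).
\]
In the second case it takes place within a bounded number of layers, and the best constant grows like $\exp(\Theta(\kappa^{L/(\eta-1)}))$. For $L=\infty$ and $\kappa\uparrow1$, the best constant grows like $\exp(\Theta((1-\kappa)^{-1/(2\eta-2)}))$.

\subsection{Networks of unrestricted depth}

\begin{corollary}\label{cor:three}
Assume \textup{(D)} and \textup{(H)}, and let $L=\infty$.
\begin{enumerate}
\item For fixed $\kappa<1$, $\cG_N=O(N^{-r})$ for every $r<\eta$.
\item For $\kappa=1$ and $N\ge3$, $\ cN^{-1/2}(\log N)^{-C}\le\cG_N^1\le\cG_N\le CN^{-1/2}(\log N)^{3/2}$.
\item For $1<\kappa\le\bar\kappa$, $\ c\sqrt{\kappa-1}\le\lim_{N\to\infty}\cG_N\le C\sqrt{\kappa-1}$.
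\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}, with $\Lambda=(1-\kappa^2)^{-1/2}$ for $\kappa<1$ and $\Lambda=\infty$ otherwise. The limit exists because $\cG_N$ is nonincreasing in $N$.
\end{proof}

\subsection{On the input dimension}

The failure at $\kappa=1$ requires neither (D) nor a large dimension.

\begin{proposition}\label{prop:fixed}
For each $d$ there is $c_d>0$, depending only on $d$ and $\beta$, such that every square-integrable target and every $N$-point design satisfy
\[
\Delta\big(Q,\cN^1(1,\infty)\big)\ge c_d\,N^{-1/2-2/d}.
\]
\end{proposition}

\begin{proof}
In \eqref{eq:JmT} take $J=d$ and $m=\lceil(80N)^{1/d}\rceil$, so that $T=O(N^{1/d})$ for fixed $d$. Let $n=\lceil9T^2\rceil$. Then $3T\le\Lambda_n\le4T$. By \eqref{eq:size} and \eqref{eq:slope},
\[
\mu_n(0)\ge2/\Lambda_n,\qquad\|\mu_n'\|_\infty\le\int|s|\Psi_n'(s)\dd s\le3/\Lambda_n^2 .
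\]
Hence $\mu_n(T)\ge1/\Lambda_n$. A weighted geometric mean of the two bounds in \eqref{eq:slope} gives $\Psi_n'(s)\le2(\Lambda_n|s|)^{-1}\sech^{4/3}s$, so $\|\mu_n''\|_\infty\le C/\Lambda_n$.

Proposition~\ref{prop:ridge} thus applies with $\omega_0=T$, $\mu_*=1/\Lambda_n$ and an absolute constant $h$. It gives $u\in\cR_n$ that vanishes at the points of $Q$ and has $I(u)\ge c\,d^{-2}T^{-2}N^{-1/2}$. We conclude with \eqref{eq:polar}, as in the proof of Theorem~\ref{thm:lower}.
\end{proof}

At $\kappa=1$, a depth-independent bound of second order is thus impossible for $d\ge2$, and one of first order is impossible for $d\ge5$. Letting $d$ grow excludes every dimension-independent order above $1/2$, however fast the positive numbers $\beta_j$ decay.

\subsection{On the loss and the activation function}\label{sec:variants}

The main theorem of \cite{LMRS} concerns $\cE_G=I((g-\phi)^2)^{1/2}$ and $\cE_T=|Q((g-\phi)^2)|^{1/2}$. Our upper bounds transfer to $|\cE_G-\cE_T|$ under the assumption, made there, that $\cE_G$ is bounded away from zero.

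The lower bound for $\cN(\kappa,L)$ transfers with or without this assumption. Let $\phi$ be the network of Theorem~\ref{thm:lower}. By \eqref{eq:polar}, for one sign $s'$ the values of $\cE_G^2$ at $s'+\phi$ and $s'-\phi$ differ by at least $4I(\phi)$. These two networks agree on the training set, so one of them has
\[
|\cE_G-\cE_T|\ge\frac{I(\phi)}{\|g\|_{L^2(Y)}+2}.
\]
The same argument applies to any estimate of $\cE_G$ computed from the training residuals. For $g=0$, the network $\phi$ itself has $\cE_T=0$ and $\cE_G\ge I(\phi)$.

The logistic function equals $\frac12+\frac12\tanh(s/2)$. A logistic network with row sums at most $4\kappa$ is therefore a $\tanh$ network with row sums at most $\kappa$, and conversely. With the corresponding normalization of the first and last layers, all our results apply to it. The threshold is then $4$, while the value used in \cite{LMRS} is $\pi$.

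\section{Discussion}\label{sec:disc}

The row sum condition of \cite{LMRS} enters their analysis as a means of keeping a network holomorphic on a fixed strip. For $\tanh$, the range $\kappa<1$ that this method reaches is the full range in which any design has an order above $1/2$ uniformly in depth and dimension. Beyond it, under (D) and (H), higher order sets in only when $\log N$ is of order $\Lambda^{1/(\eta-1)}$. Polynomial lattices attain this order, so no other design can shorten the delay by more than a constant factor in $\log N$.

The results have the following limitations.
\begin{itemize}
\item The bounds concern the worst case over a class defined by weight constraints. They do not say that gradient descent finds the networks of Theorem~\ref{thm:lower}. They show that a better guarantee must use more about the trained network than these constraints.
\item Width one suffices for the lower bounds in Corollary~\ref{cor:cutoff}, part 2 of Corollary~\ref{cor:three} and Proposition~\ref{prop:fixed}. The additional term in $\Gamma$ for $\kappa>1$, and the exact interpolation, use networks whose widths we have not bounded.
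\item We have not optimized the numerical constants, so the estimates describe growth rates and are not predictions for a particular small network. The power of $\log N$ at $\kappa=1$, and the order of convergence inside the transition window, are not determined here.
\item We do not claim that $\eta$ is the best order beyond the transition. Sparse grids attain higher asymptotic orders for holomorphic integrands \cite{ZS}. Theorem~\ref{thm:lower} applies to them as well, so they are subject to the same delay.
\end{itemize}

\end{document}
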